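# Scheduled averaging breaks the linear scaling of power losses in DAPI-controlled microgrids

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the resistive losses caused by white-noise disturbances in a linearized microgrid with distributed averaging PI (DAPI) control. The $N$ inverters are identical and the weighted node degrees are bounded. With a fixed communication graph, the losses grow linearly in $N$, and this has been suggested to be a fundamental limit. We keep the droop and integral gains fixed and optimize over all undirected averaging protocols, including time-varying and state-dependent ones. With $\Gamma\ge1$ averaging steps per inverter and unit time, the losses are at least of order $N/\Gamma+N^{-1/2}$. This order is attained for large $N$ whenever $\Gamma\ge(\log N)^7$, so the optimal total losses can decrease with the network size. In contrast, every schedule that ignores the disturbances incurs losses of order $N$, at any rate. The optimal protocol is idealized. It uses instantaneous exchanges between arbitrary pairs, chosen by a central scheduler that knows the model and the state. It also needs secondary inputs that grow with $\Gamma$, which we show to be unavoidable.

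## I. Introduction

The inverters of an islanded microgrid synchronize by exchanging power over lines that have resistance, so every disturbance costs energy. For droop control with uniform parameters, this *price of synchrony* is proportional to the number of generating units and does not depend on the topology [2], [3].

Secondary control is added to remove the static frequency error left by droop control. In the DAPI controller [4], each inverter integrates its frequency error and averages the result with other inverters. Tegling, Andreasson, Simpson-Porco and Sandberg [1] discovered that this also reduces the transient losses. Their communication graph was a scaled copy of the electrical one. They observed that strong averaging is harmful, and that the losses remain linear in $N$, which they regarded as an apparently fundamental limit. They also conjectured that a freer design of the communication layer would reduce the losses further.

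Later work has designed constant communication graphs by a sparsity-promoting heuristic [5], and has treated frequency coherence [6] and measurement noise [7]. Switching graphs have been studied with regard to stability [8]. In other stochastic control problems, state-dependent communication can gain a constant factor over periodic communication [9], while a natural triggering rule does worse than periodic communication in large consensus networks [10]. We know of no earlier result in which the communication layer changes the linear scaling of the price of synchrony.

Here we find the order of the smallest losses that any undirected averaging protocol can achieve in the model of [1], for networks with bounded weighted degrees. The protocol decides only which integrator states are averaged, when, and how much. At a communication rate $\Gamma\ge(\log N)^7$, the answer is $N/\Gamma+N^{-1/2}$. State-dependent scheduling can therefore improve on every constant graph by a factor of order $N^{3/2}$, at the cost of a central scheduler and large secondary inputs. We also show when the limit suggested in [1] does hold: under any open-loop schedule, at any bounded rate, and with any bounded control effort.

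The protocol stores the energy of the disturbances in the integrators, as a spread between their states. It then moves large and small states to the inverters that need them, while dissipating very little of this energy. The observation that pairwise averaging can approximate permutations is not ours. It appears in plasma physics [11], in thermodynamics [12] and, in the equalize-and-reorder form used here, in [13]. Controlling a system by modulating its dissipation is the idea of semi-active damping [14]. Our contribution is a protocol that sustains such rearrangements indefinitely on the energy of the noise, together with a matching lower bound.

Section II describes the model, and Section III states the performance limits. The protocol is constructed in Section IV and discussed in Section V. The longer proofs are in the Appendix.

## II. Problem setup

### A. Inverter and DAPI model

Consider a connected network of $N\ge2$ inverters, with line susceptances $b_{ij}$ and conductances $g_{ij}$. Let $L$ and $L_G$ be the corresponding weighted Laplacians. As in [1], the deviations of the phase angles, frequencies and secondary inputs from an operating point obey

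$$
\begin{aligned}
d\theta&=\omega\,dt,\\
\tau\,d\omega&=(-\omega-mL\theta+\Omega)\,dt+dW,\\
k\,d\Omega&=-(\omega+L_C(t)\Omega)\,dt .
\end{aligned}\tag{1}
$$

Here $W$ is a standard Brownian motion in $\mathbb R^N$, and $L_C(t)$ is a Laplacian with weights $c_{ij}(t)=c_{ji}(t)\ge0$. The initial state is zero.

### B. Communication protocols

We also allow the limit of a short pulse in $c_{ij}$, which is the basic step of gossip algorithms. An *exchange* between nodes $i$ and $j$ is the instantaneous update

$$
(\Omega_i,\Omega_j)\mapsto\big((1-f)\Omega_i+f\Omega_j,\ f\Omega_i+(1-f)\Omega_j\big),\qquad 0\le f\le\tfrac12 .\tag{2}
$$

An exchange can equalize two states, but cannot swap them.

A *protocol* is a causal, possibly randomized, choice of locally integrable gains $c_{ij}(t)$ and of finitely many exchanges in each bounded time interval. Any pair may be used, and several exchanges may be performed in sequence at one instant. A protocol is *open-loop* if its choices are independent of $W$.

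Let $K(T)$ be the number of exchanges in $[0,T]$ plus $\int_0^T\sum_{i<j}c_{ij}\,dt$. The *rate* of the protocol is
$$
\limsup_{T\to\infty}\frac{\mathbb EK(T)}{NT}.
$$
Messages needed to decide the schedule are not counted.

### C. System performance

The losses are
$$
J=\limsup_{T\to\infty}\frac1T\,\mathbb E\int_0^T\theta^TL_G\theta\,dt .
$$
For a constant graph, this is the squared $\mathcal H_2$ norm of [1]. Let $J^*(\Gamma)$ be the infimum of $J$ over all protocols of rate at most $\Gamma\in[1,\infty]$.

The network averages of $\theta,\omega,\Omega$ are unaffected by the protocol and do not enter $J$. We therefore project all vectors, including $W$, onto $\mathbf 1^\perp$. We write $|\cdot|$ for the Euclidean norm and $|\cdot|_p$ for the $\ell^p$ norm.

Define the physical and total energies
$$
H=\tfrac12\big(m\,\theta^TL\theta+\tau|\omega|^2\big),\qquad U=H+\tfrac k2|\Omega|^2 .
$$
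Let $D(s,t)\ge0$ be the total decrease of $|\Omega|^2$ caused by averaging during $(s,t]$. Itô's formula gives

$$
U(t)+\int_s^t|\omega|^2+\frac k2D(s,t)=U(s)+\frac{N-1}{2\tau}(t-s)+\int_s^t\langle\omega,dW\rangle .\tag{3}
$$

By localization, every protocol satisfies

$$
\mathbb E\Big[U(T)+\int_0^T|\omega|^2+\frac k2D(0,T)\Big]\le U(0)+\frac{NT}{2\tau}.\tag{4}
$$

## III. Performance analysis

We make the following assumptions.

1. *Identical inverters.* The parameters $m,\tau,k>0$ are common to all nodes and do not depend on $N$.
2. *Bounded coupling.* Every line has $b_{ij}\ge\underline b>0$, and every node has $\sum_jb_{ij}\le\bar b$.
3. *Comparable lines.* Every line has $0<\underline\alpha\le g_{ij}/b_{ij}\le\bar\alpha$.

Throughout, $c$, $C$ and $N_0$ denote positive constants that depend only on these seven parameters. The assumptions imply $\operatorname{tr}L\ge cN$ and $\lambda_2(L)\ge cN^{-2}$. They also imply $\|L\|\le2\bar b$ on both $\ell^2$ and $\ell^\infty$.

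### A. Optimal losses

**Theorem III.1.** *Under Assumptions 1–3, for every $\Gamma\in[1,\infty]$,*

$$
\boxed{J^*(\Gamma)\ \ge\ c\Big(\frac N\Gamma+\frac1{\sqrt N}\Big).}\tag{5}
$$

*If moreover $N\ge N_0$ and $\Gamma\ge(\log N)^7$, then*

$$
\boxed{J^*(\Gamma)\ \le\ C\Big(\frac N\Gamma+\frac1{\sqrt N}\Big).}\tag{6}
$$

*Proof.* See Appendix A for (5) and Section IV for (6). ∎

**Corollary III.2.** *Under Assumptions 1–3, fix $\beta>0$. As $N\to\infty$, the optimal losses at rate $N^\beta$ are of order $N^{\max\{1-\beta,\,-1/2\}}$. Without a rate constraint, they are of order $N^{-1/2}$.*

Thus the total losses can be kept bounded if and only if the rate is at least of order $N$. Rates beyond order $N^{3/2}$ improve the losses by at most a constant factor.

### B. When linear scaling is fundamental

By (5), sublinear losses require an unbounded rate. They also require feedback in the schedule and an unbounded control effort.

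**Proposition III.3.** *Under Assumptions 1–3, every open-loop protocol, of any rate, satisfies*
$$
cN\le J\le\frac{\bar\alpha}{2m}(N-1).
$$

*Proof.* Condition on the schedule, so that the system is linear. Use the coordinates $(\sqrt mL^{1/2}\theta,\sqrt\tau\omega,\sqrt k\Omega)$. The system matrix is then skew-symmetric minus $\operatorname{diag}(0,I/\tau,L_C/k)$, the noise intensity is $\operatorname{diag}(0,I/\tau,0)$, and the jumps are contractions. Hence the covariance stays below $I/2$. This gives the upper bound, and also

$$
\mathbb EU(t)\le3N/4 .\tag{7}
$$

For the lower bound, consider the response to an impulse $x\in\mathbf 1^\perp$ in the disturbance. Its energy does not increase, so $|\dot\omega|\le C|x|$. After a time $r$, we therefore have $|\theta-rx/\tau|\le Cr^2|x|$. For a small constant $r_0$ and $t\ge r_0$, the Itô isometry yields
$$
\mathbb E\,\theta(t)^TL\theta(t)\ge\operatorname{tr}L\int_0^{r_0}(r/\tau-Cr^2)^2\,dr\ge cN .\qquad∎
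$$

**Proposition III.4.** *Under Assumptions 1–3, replace the last equation of (1) by any controller for which $\limsup_T(NT)^{-1}\mathbb E\int_0^T|\Omega|^2\le B^2$, where $B\ge1$. Then $J\ge cNB^{-6}$.*

*Proof.* See Appendix A. ∎

The protocol constructed next attains this bound as well, up to a constant.

## IV. Control design for loss reduction

Let $N\ge N_0$ and $\Gamma\ge(\log N)^7$, and set
$$
n=\min\{N,\lfloor(\Gamma/2)^{2/3}\rfloor\},\qquad h=n^{-1/2},\qquad A=\varepsilon h^{-1/2},\qquad \ell=(\log N)^{1.1}.
$$
The small constant $\varepsilon$ is fixed in the Appendix. Note that $h\ge N^{-1/2}$ and $h\ell^2\to0$. All $o(1)$ terms are uniform as $N\to\infty$ with $\varepsilon$ fixed.

The protocol has $L_C=0$ and performs exchanges only at the sampling times $t_j=jh$.

### A. Rearranging the integrator states

For $a\ge0$, define the decreasing, antisymmetric profile
$$
\varphi^a_p=\max\{-a,\min\{s_p,a\}\},\qquad s_p=\frac{4A(N+1-2p)}N,\qquad p=1,\dots,N .
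$$
Let $M=M(a)$ be the number of $p$ with $s_p>a$. The *top* $M$ positions hold $a$, the *bottom* $M$ positions hold $-a$, and the others form a *ramp*. For $a\le3A$ we have $N/9\le M\le N/2$.

Write $S_r(x)=x_1+\dots+x_r$ and $d_r=\min\{r,N-r\}$. Concavity of $a\mapsto\min\{s_p,a\}$ and antisymmetry give, for all $a,a'\ge0$,

$$
S_r(\varphi^{a'})\le S_r(\varphi^a)+(a'-a)\min\{d_r,M(a)\}.\tag{8}
$$

After the exchanges at $t_j$, the vector $\Omega$ will equal a rearrangement $u$ of $\varphi^a$, with an amplitude $a=a_j\in[0,2A]$. Each node thus has a position $p$. During the following period, $\Omega$ changes by $\xi=-k^{-1}\int_{t_j}^{t_{j+1}}\omega\,dt$. List $\xi$ by position and put
$$
\Xi=\min_{M\le r\le N-M}S_r(\xi),\qquad R=\max_{M\le r\le N-M}S_r(\xi)-\Xi .
$$
The next amplitude is

$$
a_{j+1}=\max\{0,\min\{a_j+\delta_j,2A\}\},\qquad \delta_j=\frac\Xi M-\frac{720A}n .\tag{9}
$$

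**Lemma IV.1.** *Every rearrangement of $\varphi^{a_{j+1}}$, and also the zero vector, can be reached from $u+\xi$ by at most $(n+1)N$ exchanges.*

*Proof.* We use a classical construction [15, Lemma 2.B.1]. Let $x,x'$ be decreasing lists with equal sums and $S_r(x')\le S_r(x)$ for all $r$. Take the last $i$ with $x_i>x_i'$ and the first $l>i$ with $x_l<x_l'$. Transfer $\min\{x_i-x_i',x_l'-x_l\}$ from $i$ to $l$. This is an exchange, it preserves the hypotheses, and it corrects one more entry. So $x'$ is reached in fewer exchanges than there are entries. In particular, a list can be equalized in this way, which settles the case $a_{j+1}=0$.

Otherwise, line up the nodes so that the entries of $u+\xi$ form a decreasing list $x$. For $M\le r\le N-M$ we have $S_r(x)\ge S_r(\varphi^a)+\Xi$. Since $S_r(x)$ is concave in $r$ and $S_r(\varphi^a)$ is linear on the two remaining ranges,
$$
S_r(x)\ge S_r(\varphi^a)+\min\{d_r,M\}\,\Xi/M\qquad\text{for all }r.
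$$
By (8), $S_r(x)\ge S_r(\varphi^{b})$, where $b=\min\{a+\Xi/M,3A\}$.

Cut the line into at most $n$ consecutive groups of $q=\lceil N/n\rceil$ places, the last possibly shorter. In odd rounds, join the groups $(1,2),(3,4),\dots$ into blocks, and in even rounds join $(2,3),(4,5),\dots$. An unpaired group is a block by itself. In each round, equalize every block and reorder its nodes by their target positions. The reordering is only a relabeling, because these nodes hold equal values.

This is odd–even block sorting, which sorts $n$ groups of equal size in $n$ rounds [16]. A short last group is padded with keys $+\infty$. After $n$ rounds, every node is therefore at its target position, and the list of values is still decreasing.

A round replaces the function $r\mapsto S_r$ by its linear interpolant between the block ends. This operation is linear and order preserving, and it does not increase the concave function $d_r$. The second differences of $S_r(\varphi^b)$ are at most $8A/N$ in magnitude, and they vanish where $d_r<N/9$. Interpolation thus lowers $S_r(\varphi^b)$ by at most $4q^2A/N$, and only where $d_r\ge N/9-2q\ge N/10$. The decrease is hence at most $160Ad_r/n^2$.

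By induction, the list after $n$ rounds satisfies
$$
S_r\ge S_r(\varphi^b)-160Ad_r/n\ge S_r(\varphi^{a_{j+1}}).
$$
The last step uses (8), $\min\{d_r,M(b)\}\ge2d_r/9$ and $a_{j+1}\le b-720A/n$. One more application of the classical construction yields $\varphi^{a_{j+1}}$. ∎

The rate is consequently at most $(n+1)/h\le\Gamma$.

### B. Assigning the positions

The positions are chosen from a command vector $z\in[-1,1]^N$, with mean $\bar z$. List the nodes in uniformly random order. The first $N-2M$ fill the ramp, in that order. The rest form consecutive pairs. In a pair $(i,l)$, node $i$ goes to the top and node $l$ to the bottom with probability $\frac12+\frac14(z_i-z_l)$, and otherwise the reverse happens.

Averaging over the partner of node $i$, conditionally on the past, gives

$$
\mathbb P(i\text{ at top})=\frac MN+\frac{M(z_i-\bar z)}{2(N-1)},\qquad \mathbb Eu_i=\kappa(z_i-\bar z),\qquad\kappa=\frac{aM}{N-1}.\tag{10}
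$$

Between sampling times, the network obeys

$$
\tau\ddot\theta+\dot\theta+mL\theta+k^{-1}\big(\theta(t)-\theta(t_j)\big)=u+\dot W .\tag{11}
$$

The *free response* $e$ is the solution of (11) with $u=0$ and $W=0$, started from given $\theta$ and $\omega$ at a sampling time.

### C. The protocol

The protocol runs in cycles. Each cycle starts with $\Omega=0$ and $H\le3N$, and has up to three phases. The *loss* of a phase is $\int\theta^TL_G\theta\,dt$ over its duration.

*Charging.* Use $z_i=-\operatorname{sgn}\omega_i(t_j)$ until $a_j=2A$, but for at most $\nu=\lceil C_0Ah^{-3/2}\rceil$ periods. The constant $C_0$ is fixed in Appendix C. The phase *succeeds* if it ends with $a_j=2A$ and $H\le N/h$.

*Regulation.* This phase follows a success. Restart the clock, let $e$ be the free response from the current state, and put $\vartheta=\theta-e$. Let the scalar $y$ solve $\tau\ddot y=\kappa\bar z$ from rest. It compensates for the mean subtracted in (10). Define
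$$
X_i=\tau h^{-3/2}(\vartheta_i+y),\qquad Y_i=\tau h^{-1/2}(\dot\vartheta_i+\dot y),
$$
$$
V(X,Y)=|X|^{7/2}+X^3Y+|Y|^7,\qquad\rho(X,Y)=V(\mu X,Y)^{1/7},
$$
where the constant $\mu>0$ is fixed in Appendix D. At each sampling time, use $z_i=-\operatorname{sgn}\partial_YV(\mu X_i,Y_i)$. The phase ends at the first index $j=\sigma$ for which
$$
a_j<A,\qquad\text{or}\qquad\max_i\rho(X_i,Y_i)>\ell,\qquad\text{or}\qquad j=N^7 .
$$

*Rest.* This phase follows regulation or a failed charging phase. Use $u=0$ for intervals of a fixed length $T_r\le CN^2$, until $H\le3N$.

The following bounds hold conditionally on the past at the start of the phase. They are proved in Appendices B–D.

**Lemma IV.2.** *A rest phase that starts with $H=H_0$ ends almost surely, and its expected loss is at most $CN^2H_0$.*

**Lemma IV.3.** *Charging succeeds with probability at least $1/N$. Its expected loss and the expected final value of $H$ are at most $CN^2$.*

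**Lemma IV.4.** *Regulation lasts $N^7$ periods with probability at least $1/2$. Its expected loss is at most $CN^4+CNh^3\cdot N^7h$, and the expected final value of $H$ is at most $CN^2$.*

*Proof of (6).* Condition on the past at the start of a cycle, and let $p\ge1/N$ be the probability that charging succeeds. The expected loss of the cycle is at most $CN^4+CpNh^3\cdot N^7h$. Its expected regulation time is at least $pN^7h/2$. Since $h\ge N^{-1/2}$, the expected loss is at most $CNh^3$ times the expected regulation time.

Now sum over the cycles that start before time $T$. Their total regulation time is at most $T+N^7h$. Hence $J\le CNh^3=CNn^{-3/2}$, which is (6). ∎

*Remark.* During a period, $|\Omega|\le2A\sqrt N+k^{-1}\int|\omega|$. By (4), the protocol therefore has effort $B\le Cn^{1/4}$. By Proposition III.4, no controller with this effort has losses of smaller order than $Nn^{-3/2}$.

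## V. Discussion

We have determined how far the communication layer alone can reduce the price of synchrony in the linear DAPI model with identical inverters and bounded coupling. The linear scaling observed in [1] is fundamental for open-loop schedules, for bounded rates and for bounded effort. It fails for DAPI control with state-dependent scheduling, where the losses per inverter can be of order $1/\Gamma+N^{-3/2}$.

The conclusion in [1] that strong averaging is harmful thus depends on the graph being fixed. Strong averaging over a fixed graph erases the differences between the integrator states. Frequent averaging between nearly equal states preserves most of those differences and moves them through the network.

The protocol establishes what is achievable and is not a practical design. We do not know whether the same order can be reached with local scheduling rules, or with exchanges only along the power lines. Nonlinear power flows and measurement noise are not treated. For $1\le\Gamma<(\log N)^7$, we have shown only that $cN/\Gamma\le J^*(\Gamma)\le CN$.

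## Appendix

### A. Proofs of (5) and Proposition III.4

We first bound how far averaging can move a vector.

**Lemma A.1.** *Let $x(t)$, $0\le t\le1$, evolve by $k\dot x=-L_C(t)x$ and by exchanges. Then $|x(1)-x(0)|_1\le2N\sqrt D$, where $D=|x(0)|^2-|x(1)|^2$.*

*Proof.* Replace each exchange by a straight segment, so that the path is absolutely continuous. The evolution is doubly stochastic, so the sum $\Sigma_r(t)$ of the $r$ largest entries is nonincreasing. The same then holds for
$$
F_t(s)=\sum_i(x_i(t)-s)_+=\max_{0\le r\le N}\big(\Sigma_r(t)-rs\big).
$$
The nonnegative function $F_0-F_1$ has integral $D/2$. For $\eta>0$, the closed set $\mathcal A=\{F_0-F_1\le\eta\}$ thus has a complement of measure at most $D/(2\eta)$.

Suppose that the $r$th largest entry $s=\Sigma_r(t)-\Sigma_{r-1}(t)$ lies in $\mathcal A$ at time $t$. The maximum defining $F_t(s)$ is attained at both $r-1$ and $r$. Hence each of $\Sigma_{r-1}$ and $\Sigma_r$ has decreased by at most $F_0(s)-F_t(s)\le\eta$. The $r$th largest entry therefore has variation at most $2\eta$ up to its last visit to $\mathcal A$.

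Put $g(s)=\int_0^s1_{\mathcal A}$. It follows that the $r$th largest of the numbers $g(x_i(t))$ has total variation at most $2\eta$. Sorting does not change the $\ell^1$ length of an absolutely continuous path, since coinciding coordinates have equal derivatives almost everywhere. Thus
$$
|x(1)-x(0)|_1\le\sum_i|g(x_i(1))-g(x_i(0))|+\frac{ND}{2\eta}\le2N\eta+\frac{ND}{2\eta}.
$$
Optimizing over $\eta$ completes the proof. ∎

In the rest of this subsection, $h\le1$ is a free parameter and $t_j=jh$. The process $v=\Omega+\theta/k$ changes only through averaging. Put $Z_j=\sup_{t_j\le t\le t_{j+1}}|v(t)-v(t_j)|_1$, and let $Z$ be the upper limit of the Cesàro means of $\mathbb EZ_j$. We claim that

$$
Z\le CN\min\{h\sqrt\Gamma,\sqrt{Nh}\}.\tag{12}
$$

An exchange across a difference $g$ moves $v$ by $2f|g|$ in $\ell^1$, and dissipates $2f(1-f)g^2\ge2f^2g^2$. Continuous averaging moves $v$ at speed at most $\frac2k\sum_{i<j}c_{ij}|\Omega_i-\Omega_j|$, and dissipates at rate $\frac2k\sum_{i<j}c_{ij}(\Omega_i-\Omega_j)^2$. By Cauchy–Schwarz, the variation of $v$ on $[0,T]$ is at most $C\sqrt{K(T)D(0,T)}$. Together with (4), this gives the first bound in (12).

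For the second bound, fix a sample path and a window $[t_j,t_{j+1}]$. Write $\Omega=x+x'$, where $x$ starts at $\Omega(t_j)$ and undergoes only the averaging operations. Let $I=k^{-1}\int_{t_j}^{t_{j+1}}|\omega|$. Averaging is a contraction, so $|x'|\le I$, and the energy balance for $x'$ shows that its dissipation is at most $I^2$.

For a fixed schedule, dissipation is a nonnegative quadratic form in the trajectory. The dissipation of $x$ is therefore at most $(\sqrt{D(t_j,t_{j+1})}+I)^2$. Lemma A.1 now gives
$$
Z_j\le2N\big(\sqrt{D(t_j,t_{j+1})}+I\big)+2\sqrt N\,I .
$$
Averaging over $j$ and using (4) proves (12).

Choose a smooth function $\chi$ supported in $(0,1)$ with $\int\chi=0$ and $\int\chi^2=1$, and let $\chi_j(t)=\chi(t/h-j)$. Integration by parts in (1) gives

$$
\int\chi_j\,dW=\int\big(\tau\ddot\chi_j-\dot\chi_j+\chi_j(mL+k^{-1}I_N)\big)\theta\,dt-\int\chi_j\,\big(v-v(t_j)\big)\,dt .\tag{13}
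$$

Apply the seminorm $\|x\|_*=\sum_{\text{lines}}b_{il}|x_i-x_l|$, which is bounded both by $\bar b|x|_1$ and by $C\sqrt N|L^{1/2}x|$. On the left, each difference is a centered Gaussian with variance $2h$. Taking expectations and averaging over $j$, we obtain
$$
cN\sqrt h\le Ch^{-1}\sqrt{NJ}+ChZ .
$$
Take $h=c_1\max\{\Gamma^{-1/3},N^{-1/2}\}$ with $c_1$ small. By (12), the last term is at most half of the left side. Hence $J\ge cNh^3$, which is (5).

For Proposition III.4, use (13) without the term $k^{-1}I_N$ and with $\Omega$ in place of $v-v(t_j)$. The last term of the inequality becomes $CNhB$, and $h=c_1B^{-2}$ gives the result. ∎

### B. Preliminary estimates and proof of Lemma IV.2

*Free response.* Let $\Omega_e=-(e-e(t_j))/k$, and let $H_e,U_e$ be the energies of $e$. They agree at sampling times. By the noise-free version of (3),

$$
U_e(t)+\int_s^t|\dot e|^2\le U_e(s)\qquad(s\le t).\tag{14}
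$$

In particular, $\int_0^\infty|\Omega_e|^2\le C\int_0^\infty|\dot e|^2\le CH_e(0)$. The function $F=\tau\langle e,\dot e\rangle+|e|^2/2$ satisfies $F\ge-\tau H_e(0)$ and $F(0)\le CN^2H_e(0)$. Moreover,
$$
\dot F=\tau|\dot e|^2-me^TLe+\langle e,\Omega_e\rangle\le\tau|\dot e|^2-\frac m2e^TLe+\frac{|\Omega_e|^2}{2m\lambda_2(L)} .
$$
Integrating gives

$$
\int_0^\infty U_e\,dt\le CN^2H_e(0).\tag{15}
$$

*Proof of Lemma IV.2.* By (14) and (15), there is a multiple $T_r\le CN^2$ of $h$ such that $H_e(T_r)\le H_e(0)/4$. During rest, the state is the sum of a free response and a centered response to the noise. The latter satisfies (7), since resetting $\Omega$ to zero is a fixed linear contraction.

An interval that starts with $H>3N$ thus ends with expected energy at most $H/4+3N/4\le H/2$. Its expected loss is at most $CT_rH$. Summing the geometric series proves the lemma. ∎

*The ramp.* In one period, write $\xi=\xi^0+\xi^1$, where $\xi^0$ is the increment that would occur with $u=0$. The response to $u$ alone has energy at most $k|u|^2/2$, so it has $|\dot\omega|\le C|u|$. Hence $|\xi^1|\le Ch^2A\sqrt N$.

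Given the past and the noise, $\xi^0$ is a fixed vector with zero sum, and the ramp samples its entries without replacement. Bernstein's inequality remains valid for such sampling, because expectations of convex functions of the sum are no larger than with replacement [17, Theorem 4]. So each partial sum along the ramp exceeds $\ell|\xi^0|$ in magnitude with probability at most $2e^{-\ell}$. Consequently,

$$
R\le2\ell|\xi|+C\varepsilon Nh^{3/2}\quad\text{except with probability }2Ne^{-\ell}.\tag{16}
$$

Since these partial sums never exceed $\sqrt N|\xi^0|$, we also have

$$
\mathbb ER\le3\ell\,\mathbb E|\xi|+C\varepsilon Nh^{3/2}.\tag{17}
$$

Here and below, constants that multiply a power of $\varepsilon$ do not depend on $\varepsilon$.

### C. Proof of Lemma IV.3

For the analysis, continue charging for all $\nu$ periods. The duration is $T_c=\nu h$, with $1\le T_c\le2C_0\varepsilon/h$. By (4),
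$$
\mathbb EU(t)\le C\varepsilon N/h\quad(t\le T_c),\qquad\mathbb E\int_0^{T_c}|\omega|^2\le CNT_c .
$$
This bounds the expected loss, and optional stopping in (3) bounds the expected final energy.

The drift of $\omega$ is at most $C\sqrt U$ in norm. Within a period, therefore,
$$
\omega(t)=\omega(t_j)+\tau^{-1}\big(W(t)-W(t_j)\big)+r(t),\qquad\mathbb E|r(t)|\le C\sqrt{\varepsilon Nh}.
$$
The noise increment is symmetric and independent of $\omega(t_j)$. Hence, for $j\ge1$,
$$
\mathbb E|\omega(t_j)|_1\ge(c-C\sqrt\varepsilon)N\sqrt h,
$$
where $c$ depends only on $\tau$. By (10) with $z_i=-\operatorname{sgn}\omega_i(t_j)$, in every period
$$
\mathbb E\frac{S_M(\xi)}M\ge\frac{h\,\mathbb E|\omega(t_j)|_1}{2k(N-1)}-C\sqrt\varepsilon\,h^{3/2}.
$$

Next, $\Xi\ge S_M(\xi)-R$. By (17) and $\ell N^{-1/2}\le\ell h=o(\sqrt h)$,
$$
\sum_{j<\nu}\mathbb E\frac{R_j}{M_j}\le\frac{C\ell}N\,\mathbb E\int_0^{T_c}|\omega|+C\varepsilon\nu h^{3/2}\le\big(o(1)+C\varepsilon\big)\nu h^{3/2}.
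$$
Also $A/n=\varepsilon h^{3/2}$. Thus $\Delta=\sum_{j<\nu}\delta_j$ satisfies
$$
\mathbb E\Delta\ge\big(2c_0-C\sqrt\varepsilon-o(1)\big)\nu h^{3/2},
$$
where $c_0$ depends only on $k$ and $\tau$. Fix $C_0=4/c_0$, and then take $\varepsilon$ small enough that $\mathbb E\Delta\ge4A$ for large $N$.

We have $|\delta_j|\le C|\xi|/\sqrt N+720\varepsilon h^{3/2}$, and so $\mathbb E\Delta^2\le CT_c^2$. The Paley–Zygmund inequality gives
$$
\mathbb P(\Delta\ge2A)\ge cA^2/T_c^2\ge ch .
$$
On this event the amplitude reaches $2A$, because $a_{j+1}\ge a_j+\delta_j$ until it does.

Finally, by the exponential martingale inequality, $\int_0^t\langle\omega,dW\rangle\le\frac12\int_0^t|\omega|^2+N$ for all $t$, except with probability $e^{-N}$. Then (3) gives $U\le4N+NT_c/(2\tau)\le N/h$ throughout, if $\varepsilon$ is small. Charging thus succeeds with probability at least $ch-e^{-N}\ge1/N$. ∎

### D. Proof of Lemma IV.4

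*Step 1: One period.* Let $j<\sigma$, and condition on the past before the assignment at $t_j$. Put
$$
G=h^{-1/2}\sup_{t_j\le t\le t_{j+1}}|W(t)-W(t_j)|_\infty .
$$
The reflection principle gives $\mathbb Ee^{\lambda G}\le4Ne^{\lambda^2/2}$ for $\lambda>0$.

By Young's inequality, $\rho$ is comparable to $|X|^{1/2}+|Y|$. Hence $|X_i|\le C\ell^2$ and $|Y_i|\le C\ell$ at $t_j$. The vector $\vartheta$ is the projection of $\vartheta+y\mathbf1$ onto $\mathbf 1^\perp$, and it solves (11). Gronwall's inequality in $\ell^\infty$ gives, throughout the period,

$$
|\vartheta|_\infty+|\dot\vartheta|_\infty\le C\sqrt h\,(\ell+G).\tag{18}
$$

For $0\le s\le1$, the increment $\eta_i(s)=Y_i(t_j+sh)-Y_i(t_j)$ is therefore
$$
\eta_i(s)=s\sqrt h\,(u_i+\kappa\bar z)+\frac{W_i(t_j+sh)-W_i(t_j)}{\sqrt h}+O\big(h(\ell+G)\big).
$$
The increment of $X_i$ over the period is $Y_i(t_j)+\int_0^1\eta_i(s)\,ds$.

Jensen's inequality gives $\mathbb EG\le C\log N$ and $\mathbb Ee^{\lambda hG}\le(4Ne^{\lambda^2/2})^h$. It follows that $\eta_i^*=\sup_s|\eta_i(s)|$ has exponential moments of every order, bounded uniformly in $N$. By (10) and $a_j\ge A$,

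$$
\mathbb E\eta_i(1)=\sqrt h\,\kappa z_i+o(1),\qquad\sqrt h\,\kappa\ge\varepsilon/9 .\tag{19}
$$

*Step 2: A Lyapunov function.* The function $V$ is $C^2$, positive away from the origin, and homogeneous of degree 7 under $(X,Y)\mapsto(r^2X,rY)$. If $\partial_YV=0$ away from the origin, then $Y=-7^{-1/6}\operatorname{sgn}(X)|X|^{1/2}$. At such points,
$$
Y\partial_XV=-7^{-1/6}\big(\tfrac72-3\cdot7^{-1/6}\big)|X|^3<0 .
$$
By compactness and homogeneity, there is $K_0>0$ with $Y\partial_XV-K_0|\partial_YV|<0$ away from the origin. Set $\mu=\varepsilon/(9K_0)$. Then, for a constant $c_2>0$,

$$
Y\partial_X\rho-\frac\varepsilon9|\partial_Y\rho|\le-2c_2\tag{20}
$$

away from the origin, since the left side is continuous, negative and homogeneous of degree zero.

Let $\rho$ and $\rho^+$ be the values for node $i$ at $t_j$ and $t_{j+1}$. We claim that $|\rho^+-\rho|\le C(1+\eta_i^*)$, and that for $\rho>0$,
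$$
\rho^+-\rho=Y_i\partial_X\rho+\eta_i(1)\partial_Y\rho+O\big((1+\eta_i^*)^2/\rho\big).
$$
If $1+\eta_i^*\le c\rho$, both claims follow from Taylor's formula, because $\partial_X^{p}\partial_Y^{q}\rho=O(\rho^{1-2p-q})$ for $p+q\le2$. Otherwise $\rho$ and $\rho^+$ are both $O(1+\eta_i^*)$, and the claims are immediate.

By (19) and (20), the conditional mean of $\rho^+-\rho$ is at most $-c_2$ whenever $\rho$ exceeds a constant. We now apply the standard exponential drift argument [18]. For a small constant $\lambda>0$, expanding the exponential gives
$$
\mathbb E\big[e^{\lambda\rho^+}\mid\text{past}\big]\le(1-\lambda c_2/2)e^{\lambda\rho}+C\qquad\text{on }\{j<\sigma\}.
$$
Write $\rho_{i,j}$ for the value of node $i$ at $t_j$. Since $\rho_{i,0}=0$, induction yields

$$
\mathbb E\big[e^{\lambda\rho_{i,j}}1_{\{j\le\sigma\}}\big]\le C\qquad\text{for all }i,j.\tag{21}
$$

*Step 3: Loss and final energy.* In period $j<\sigma$,
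$$
\vartheta^TL\vartheta\le C|\vartheta+y\mathbf1|^2\le Ch^3\sum_i\big(|X_i(t_j)|+|Y_i(t_j)|+\eta_i^*\big)^2 .
$$
By (21), the expected loss due to $\vartheta$ is at most $CNh^3\cdot N^7h$. By (15), the loss due to $e$ is at most $CN^3/h\le CN^4$.

Also by (21), $\mathbb Ee^{\lambda\max_i\rho_{i,\sigma}}\le CN^8$. Hence $\mathbb EH(t_\sigma)\le CN/h+CN\log^4N\le CN^2$.

*Step 4: The amplitude persists.* Let $\zeta=\min\{1,k\varepsilon^2/36\}$. With probability $1-o(1)$, all of the following hold up to time $t_\sigma$:

- $\rho_{i,j}\le\ell$ for all $i$ and $j$;
- $G\le\ell$ and the bound (16) hold in every period;
- $\int_s^t\langle\omega,dW\rangle\ge-\zeta\int_s^t|\omega|^2-N$ for all sampling times $s\le t$.

Indeed, there are at most $N^7$ periods, and $e^{-c\ell}$ decays faster than any power of $N$. The last property fails with probability at most $e^{-2\zeta N}$ for each $s$. It remains to show that $a_\sigma\ge A$ on this event, since then $\sigma=N^7$.

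Suppose that $a_\sigma<A$, and let $s$ be the last sampling time before $t=t_\sigma$ at which the amplitude was $2A$. Put $Q(a)=|\varphi^a|^2$. We have $Q'(a)=4aM(a)$ almost everywhere, and $|M(a)-M(a')|\le1+N|a-a'|/(8A)$. In each period between $s$ and $t$, (9) therefore gives
$$
Q(a_{j+1})-Q(a_j)\ge4a_jM\delta_j-C\big(A|\delta_j|+N\delta_j^2\big).
$$
This also holds if $a_j+\delta_j<0$, because then $|\delta_j|\ge A$.

Summation by parts gives
$$
\langle u,\xi\rangle=\sum_{r=M}^{N-M}(\varphi^{a_j}_r-\varphi^{a_j}_{r+1})S_r(\xi)\le2a_j(\Xi+R).
$$
Combining these two bounds with (16), $|\Xi|\le\sqrt N|\xi|$ and $A^2/n=\varepsilon^2h$, we obtain
$$
Q(a_{j+1})-Q(a_j)\ge2\langle u,\xi\rangle-C\big(\varepsilon^2Nh+A\ell|\xi|+|\xi|^2\big).
$$
Here $A\ell|\xi|\le A^2\ell^2\sqrt h+|\xi|^2/\sqrt h$. The first term is $o(Nh)$, because $h\ge N^{-1/2}$. The second term, like $|\xi|^2$ itself, is $o(1)\int_{t_j}^{t_{j+1}}|\omega|^2$.

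On the other hand, applying (3) within the period gives
$$
k\langle u,\xi\rangle+\frac k2|\xi|^2=H(t_j)-H(t_{j+1})-\int|\omega|^2+\frac{(N-1)h}{2\tau}+\int\langle\omega,dW\rangle .
$$
Take $\varepsilon$ small enough that the term $C\varepsilon^2Nh$ is dominated by the energy supplied by the noise. This is the last condition on $\varepsilon$. Summing over the periods gives, for large $N$,

$$
\frac k2\big(Q(a_\sigma)-Q(2A)\big)\ge H(s)-H(t)-(1+2\zeta)\int_s^t|\omega|^2+\frac{N(t-s)}{4\tau}-N .\tag{22}
$$

By (18), the physical energy of $\vartheta$ and $|\dot\vartheta|^2$ are $O(Nh\ell^2)=o(N)$ throughout. Split $\theta=e+\vartheta$ and use Young's inequality with weight $\zeta$. The first three terms on the right of (22) are then at least
$$
(1-\zeta)H_e(s)-(1+5\zeta)\Big(H_e(t)+\int_s^t|\dot e|^2\Big)-o(N)(1+t-s).
$$
By (14), this is at least $-6\zeta N/h-o(N)(1+t-s)$. Therefore
$$
\frac k2\big(Q(2A)-Q(a_\sigma)\big)\le\frac{k\varepsilon^2N}{6h}+2N .
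$$
But $M\ge N/9$ implies $\frac k2\big(Q(2A)-Q(A)\big)\ge k\varepsilon^2N/(3h)$. Since $a_\sigma<A$ and $h\to0$, this is a contradiction for large $N$. ∎
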